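# Which Luce Models Have Compact Formulations? A Classification for Analytic Purchase Incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Luce models in which a consumer buys with probability $F(t)$, where $t$ is the total preference weight offered, and then picks a product in proportion to its weight. The multinomial logit model is the case $F(t)=t/(1+t)$. For strictly increasing analytic $F$ and bounded total weight, we determine when the convex hull of the choice probabilities has exact linear formulations of polynomial size, with real coefficients allowed. It has them for all weights if and only if $t/F(t)$ is concave and $F$ has an *addition law*: its values along arithmetic progressions satisfy a fixed nonzero multilinear equation. With an addition law but without concavity, polynomial mixed-integer formulations exist, while linear ones are superpolynomial for some weights. Without an addition law, mixed-integer linear formulations are exponential for almost all weights. For every concave analytic $g$ on a bounded interval, the same criterion decides whether the polymatroid inequalities of $g(u\cdot x)$ have polynomial or exponential worst-case extension complexity.

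*Key words:* assortment optimization; Luce model; extended formulations; polymatroids; addition theorems

## 1. Introduction

Retailers rarely choose one assortment in isolation. A quick-commerce store, for instance, selects its stock together with a personalized assortment for each online segment. To pass such a problem to an integer programming solver, one needs a small description of the choice probabilities that each segment can generate.

The multinomial logit (MNL) model has such a description. Chen et al. (2024) derive it from Luce's choice axiom and the transformation of Charnes and Cooper (1962). They use it to remove all online integer variables from the quick-commerce problem, and they close by asking whether other Luce-type models have compact polyhedral formulations.

We settle this question for the models that keep Luce's proportionality among products and let the probability of a purchase be an analytic function of the total weight offered. Two conditions matter. One is concavity, as experience with submodular functions would suggest. The other is a functional equation in one variable, similar to the addition theorems of the exponential and elliptic functions.

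### 1.1. Contribution

All results concern exact formulations with real coefficients, a fixed analytic function, and a fixed bound on the total weight.

1. Theorem 1 sorts the Luce models with strictly increasing analytic purchase incidence into three classes. They have polynomial linear formulations, or only polynomial mixed-integer formulations, or neither.

2. Theorem 2 treats the convex hull of the epigraph of $g(u\cdot x)$ over $x\in\{0,1\}^n$, for concave analytic $g$. If $g$ has an addition law, polynomial size suffices for all weights. Otherwise almost all weights require size at least $2^{(n-1)/2}/\sqrt n-2$. No intermediate growth rate occurs.

3. The main step, Theorem 3, builds a linear formulation from an arbitrary addition law. It needs no closed form for the function and no bound on the precision of the weights. It applies, for example, to every concave rational combination of $t$, exponentials of polynomials, and elliptic functions.

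### 1.2. Literature Review

Compact linear programs in the sales variables are known for general attraction models (Gallego et al. 2015), the Markov chain model (Feldman and Topaloglu 2017), and the mixture of MNL and independent demand (Cao et al. 2023). Chen et al. (2024, Theorem 2) handle MNL under any constraint set whose convex hull has a compact formulation. Each construction is specific to its model. An efficient assortment algorithm, such as that of Davis et al. (2014) for nested logit, is a different matter, because it may sort the products by revenue. A formulation must serve all revenue vectors at once.

For concave $g$, the hull of the epigraph of $g(u\cdot x)$ is described by up to $n!$ polymatroid inequalities (Edmonds 1970, Lovász 1983). These inequalities are widely used as cuts (Atamtürk and Narayanan 2008, Atamtürk and Gómez 2020, Yu and Küçükyavuz 2021). The closest precedents for Theorem 3 are three compact formulations found in separate fields. They correspond to quadratic $g$ in scheduling (see Queyranne and Schulz 1994), linear fractional $g$ in queueing (Bertsimas et al. 1994), and exponential $g$ in auction design (Alaei et al. 2012). Theorem 2 identifies the property that these functions share.

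Our proofs borrow several ideas. Fiorini et al. (2012) bound extension complexity through the algebraic independence of vertex coordinates. We replace that argument with the dimension count of Shoup and Smolensky (1996). Absorbing a small signed computation into a positive one is an idea of Hrubeš (2020). Choosing a progression so that each term omits one block of the input is familiar from multiparty communication (Chandra et al. 1983). The lower bound for nonconcave models uses subset-sum polytopes, as in Pokutta and Van Vyve (2013) and Avis and Tiwary (2015).

### 1.3. Organization

Section 2 defines the model, and Section 3 states the classification. Sections 4 and 5 develop the formulations. Section 6 gives applications and Section 7 concludes. Proofs are in the e-companion.

## 2. Model

### 2.1. Formulation

Fix $0<T<\infty$. An *incidence function* is a continuous, strictly increasing function $F:[0,T]\to[0,1]$ that is real analytic on $(0,T)$ and has $F(0)=0$. Let $N=\{1,\dots,n\}$ be the set of products, with $n\ge2$. A weight vector $u$ is *admissible* if $u>0$ and $u(N)\le T$, where $u(S)=\sum_{j\in S}u_j$.

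A consumer who is offered $S\subseteq N$ buys product $j\in S$ with probability
$$
p_j(S)=\frac{u_j}{u(S)}\,F(u(S)),
$$
and $p_j(S)=0$ for $j\notin S$. The *choice polytope* is
$$
P(F,u)=\operatorname{conv}\{p(S):S\subseteq N\}.
$$

We identify sets with their indicator vectors. For $f:\{0,1\}^n\to\mathbb R$, let
$$
E(f)=\operatorname{conv}\{(x,\zeta):x\in\{0,1\}^n,\ \zeta\ge f(x)\}.
$$
We write $E(g,u)$ for this set when $f(x)=g(u\cdot x)$.

### 2.2. Addition laws

A polynomial is *multilinear* if it has degree at most one in each variable.

**Definition 1.** An analytic function $h:(0,T)\to\mathbb R$ has an *addition law* if there is a nonzero real multilinear polynomial $\Phi(X_0,\dots,X_K)$ such that
$$
\Phi\bigl(h(t),h(t+\delta),\dots,h(t+K\delta)\bigr)=0
\quad\text{whenever } t,\delta>0 \text{ and } t+K\delta<T .
$$

Here are four examples.

| $h(t)$ | $\Phi$ |
|---|---|
| $t$ | $X_0-2X_1+X_2$ |
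| $1/(1+t)$ | $X_1X_2-2X_0X_2+X_0X_1$ |
| $e^t$ | $X_0X_3-X_1X_2$ |
| $e^{t^2}$ | $X_0X_3X_5X_6-X_1X_2X_4X_7$ |

### 2.3. Preliminaries

A *formulation* of a set is a finite system of linear equations and inequalities whose solutions project onto the set. Coefficients are real, and some variables may be declared integer. The *size* is the number of inequalities plus the number of integer variables. The formulation is *linear* if it has no integer variables.

If nonempty polyhedra with a common recession cone have linear formulations of sizes $s_i$, then the convex hull of their union has one of size $\sum_i(s_i+1)$ (Balas 1998).

An ordering $\pi$ of $N$ defines a maximal chain of sets. Write $i\prec j$ if $i$ precedes $j$. Let $\Delta_jf$ be the increment of $f$ when $j$ enters the chain, and put
$$
L_\pi f(x)=f(\emptyset)+\sum_j x_j\,\Delta_jf .
$$
For $x\in[0,1]^n$, let $X=\{j:x_j\ge U\}$ with $U$ uniform on $(0,1]$. Then $\mathbb EX=x$, and $\mathbb Ef(X)=L_\pi f(x)$ when $\pi$ sorts $x$ in decreasing order. Hence, if $L_\pi f\le f$ on $\{0,1\}^n$ for every $\pi$, then
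$$
\begin{aligned}
E(f)&=\{(x,\zeta):x\in[0,1]^n,\ \zeta\ge L_\pi f(x)\text{ for all }\pi\}\\
&=\{(x,\zeta):x\in[0,1]^n,\ \zeta\ge\mathbb Ef(X)\}.
\end{aligned}\tag{1}
$$
This applies to every submodular $f$, and in particular to a concave function of a nonnegative linear form.

We use the following form of the factorization argument of Yannakakis (1991).

**(Y)** Suppose that every $f-L_\pi f$ is a nonnegative combination of the same nonnegative functions $\sigma_1,\dots,\sigma_R$ on $\{0,1\}^n$. Then $E(f)$ has a linear formulation of size $R+2n+1$.

To obtain it, require $(x,\zeta',\sigma)$ to lie in the affine hull of the points $(x,f(x),\sigma(x))$, and impose $\sigma\ge0$, $0\le x\le1$ and $\zeta\ge\zeta'$. These constraints imply all the inequalities in (1).

Finally, for any two functions $\varphi,\psi$ on the cube and any binary $x$,
$$
L_\pi(\varphi\psi)(x)-L_\pi\varphi(x)\,L_\pi\psi(x)
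=\sum_{i\prec j}(1-x_i)x_j\,(\Delta_i\varphi\,\Delta_j\psi+\Delta_j\varphi\,\Delta_i\psi).\tag{2}
$$
Adding constants to $\varphi$ and $\psi$ changes neither side, so we may assume that both vanish at $\emptyset$. Then $\Delta_j(\varphi\psi)=\Delta_j\varphi\Delta_j\psi+\sum_{i\prec j}(\Delta_i\varphi\Delta_j\psi+\Delta_j\varphi\Delta_i\psi)$, and (2) follows from $x_j^2=x_j$.

## 3. Classification results

**Theorem 1.** *Let $F$ be an incidence function. Below, $c$ depends only on $F$ and $T$.*

*(i) Suppose that $F$ has an addition law and $t/F(t)$ is concave on $(0,T)$. Then $P(F,u)$ has a linear formulation of size at most $n^c$ for every admissible $u$.*

*(ii) Suppose that $F$ has an addition law and $t/F(t)$ is not concave. Then for every admissible $u$, the set $\{(x,p(x)):x\in\{0,1\}^n\}$ has a formulation of size at most $n^c$ whose only integer variables are $x$. For every $n\ge8$, there is an admissible $u$ for which every linear formulation of $P(F,u)$ has size at least $1.5^{\lfloor\sqrt{n/2}\rfloor}$.*

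*(iii) Suppose that $F$ has no addition law. Then for every $n$ and almost every admissible $u$, every formulation of a set with convex hull $P(F,u)$ has size at least $2^{(n-1)/2}/\sqrt n-2$.*

The polymatroid counterpart has two cases.

**Theorem 2.** *Let $g$ be continuous and concave on $[0,T]$ and analytic on $(0,T)$.*

*(i) If $g$ has an addition law, there is $c$ such that $E(g,u)$ has a linear formulation of size at most $n^c$ for every $n\ge2$ and every admissible $u$.*

*(ii) Otherwise, for every $n$ and almost every admissible $u$, every formulation of a set with convex hull $E(g,u)$ has size at least $2^{(n-1)/2}/\sqrt n-2$.*

Thus a single value of $n$ can decide the matter. If the bound in (ii) fails on a set of weights of positive measure for one $n$, then polynomial linear formulations exist for all $n$ and all admissible weights.

Both exponential bounds come from the following count.

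**Lemma 1.** *Let a set have a formulation of size $s$. Let $\xi_1,\dots,\xi_M$ be the values of a linear function at $M$ extreme points of its convex hull. Then the $2^M$ products $\prod_{i\in I}\xi_i$, for $I\subseteq\{1,\dots,M\}$, span a vector space over $\mathbb Q$ of dimension at most $(M+1)^{(s+1)(s+2)}$.*

With weights $(t,\delta,2\delta,4\delta,\dots)$, the subset sums contain a long arithmetic progression. A small formulation therefore forces a multilinear relation along that progression. The next two sections prove the converse.

**Remark 1.** The theorems bound the size of exact formulations. The upper bounds make no claim about the bit length of the coefficients, and the exponent $c$ may be large. The lower bounds do not exclude small approximate formulations.

## 4. Reformulation framework

We first reduce to the case in which the argument of $g$ moves within a short interval. Given $\omega>0$, write
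$$
u=\omega(q+v),\qquad q\in\mathbb Z_+^n,\quad v\in(0,1]^n .
$$
If $q\cdot x=k$, then $g(u\cdot x)$ equals
$$
f_k(x)=g(k\omega+\omega\,v\cdot x).
$$
The next lemma shows that we may convexify $f_k$ over the whole cube and impose $q\cdot x=k$ afterwards. We never need the integer hull of this equation.

**Lemma 2.** *Let $g$ be concave on $[0,T]$ and differentiable on $(0,T)$, and let $u$ be admissible. If $[k\omega,(k+n)\omega]\subset(0,T)$, then*
$$
\{(x,\zeta)\in E(f_k):q\cdot x=k\}\subseteq E(g,u).
$$

We will cover $E(g,u)$ by such pieces. Near a point where $g''$ vanishes or the addition law degenerates, $\omega$ must shrink in proportion to the distance from that point. Only polynomially many distance scales occur, whatever the weights are.

**Lemma 3.** *For any $u\in\mathbb R^n$ and $t_0\in\mathbb R$, the nonzero numbers $|u\cdot x-t_0|$ with $x\in\{0,1\}^n$ meet $O(n^2\log n)$ of the intervals $[2^{-i},2^{-i+1})$, $i\in\mathbb Z$.*

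## 5. Convexification results

### 5.1. Small perturbations of a quadratic

We begin with the way identity (2) produces a formulation under MNL.

**Example 1.** Let $f(x)=u\cdot x/(1+u\cdot x)$. The product of $f$ and $1+u\cdot x$ is linear, so (2) gives
$$
f(x)-L_\pi f(x)=\sum_{i\prec j}(u_j\Delta_if+u_i\Delta_jf)\,\frac{(1-x_i)x_j}{1+u\cdot x}.
$$
The coefficients are nonnegative, and the fractions do not depend on $\pi$. By (Y), $E(f)$ has a linear formulation of size $O(n^2)$. Its auxiliary variables are Charnes–Cooper transforms of the products $(1-x_i)x_j$. ∎

A general addition law yields a similar identity, but with coefficients of both signs. On a short interval, the quadratic term of $g$ will dominate them. The following definition keeps track of their number and magnitude.

Fix $v\in(0,1]^n$. For a function $f$ on $\{0,1\}^n$, let $\partial_jf(x)=f(x\cup\{j\})-f(x\setminus\{j\})$ and
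$$
\|f\|=\max_x|f(x)|+\max_{j,x}\frac{|\partial_jf(x)|}{v_j}.
$$
This norm is submultiplicative.

**Definition 2.** A function $f$ has *type* $(R,H)$ if there is an identity with at most $R$ terms,
$$
f(y)-f(x)=\sum_r v_{j_r}(y_{j_r}-x_{j_r})\,\alpha_r(x)\,\beta_r(y)
\qquad\text{for all }x,y\in\{0,1\}^n,\tag{3}
$$
in which $|\alpha_r|\le1$ and $\|f\|+\sum_r\|\beta_r\|\le H$.

A constant $a$ has type $(0,|a|)$. We call a linear function $\sum_jc_jv_jx_j$ *$\rho$-small* if $\sum_j|c_j|\le\rho$. Such a function has type $(n,3\rho)$.

**Lemma 4.** *Let $f_1$ and $f_2$ have types $(R_1,H_1)$ and $(R_2,H_2)$. Then $f_1+f_2$ has type $(R_1+R_2,H_1+H_2)$, and $f_1f_2$ has type $(R_1+R_2,H_1H_2)$. If $H_1\le1/2$, then $1/(1+f_1)$ has type $(R_1,4)$.*

**Proposition 1.** *Let $f(x)=\ell(x)-(v\cdot x)^2+e(x)$, where $\ell$ is affine and $e$ has type $(R,1)$. Then $E(f)$ has a linear formulation of size at most $n^2(2R+1)+2n+1$.*

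### 5.2. From an addition law to small remainders

Let $h$ be nonconstant and have an addition law. Choose a law that involves the fewest variables, and solve it for its first variable. After shifting $t$, we obtain positive integers $\lambda_1<\dots<\lambda_m$ and an identity
$$
h(t)\,b(t,\delta)=a(t,\delta),\tag{4}
$$
where $a$ and $b$ are polynomials in $h(t+\lambda_1\delta),\dots,h(t+\lambda_m\delta)$. Both are analytic on the open convex set
$$
\Omega=\{(t,\delta):t+\lambda_i\delta\in(0,T)\text{ for all }i\}.
$$
By analyticity, (4) holds at every point of $\Omega$ with $t\in(0,T)$. By minimality, $b\not\equiv0$.

For each $t_0\in[0,T]$, the values $\delta$ with $(t_0,\delta)\in\Omega$ form a nonempty open interval. Some derivative $\partial_t^kb(t_0,\cdot)$ is not identically zero there. Therefore:

**(G)** For all but countably many such $\delta$, the function $b(\cdot,\delta)$ is not identically zero near $t_0$.

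In particular, the set $Z=\{t\in(0,T):b(t,\cdot)\equiv0\}$ has no accumulation point in $(0,T)$.

We use (4) recursively. Split a sum of $n$ terms into $m$ blocks with sums $z_1,\dots,z_m$. Apply (4) at the point $t+\sum_lz_l$ with step $\delta-\sum_lz_l/\lambda_l$. The $i$th argument of $h$ in $a$ and $b$ becomes
$$
t+\lambda_i\delta+\sum_l\Bigl(1-\frac{\lambda_i}{\lambda_l}\Bigr)z_l,\tag{5}
$$
which does not involve block $i$. Each call thus loses a fixed fraction of the variables, and the recursion has depth $O(\log n)$.

**Proposition 2.** *Let $\mathcal K\subset(0,T)\setminus Z$ be a compact interval of positive length, and let $d\ge2$. There is $c$ with the following property. For all $n\ge2$, $v\in(0,1]^n$, $t\in\mathcal K$, $0<\rho\le n^{-c}$ and $\rho$-small $\ell$, the function*
$$
h(t+\ell(x))-\sum_{i<d}\frac{h^{(i)}(t)}{i!}\,\ell(x)^i
$$
*has type $(n^c,n^c\rho^d)$.*

### 5.3. The compact formulation

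The order $d$ in Proposition 2 is arbitrary. A large $d$ pays both for small denominators in (4) and for small curvature.

Call $g$ *rational over $h$* if $g(t)\,Q_2(t,h(t))=Q_1(t,h(t))$ on $(0,T)$ for real polynomials $Q_1,Q_2$ with $Q_2(t,h(t))\not\equiv0$.

**Proposition 3.** *Let $h$ have an addition law, and let $g$ be continuous on $[0,T]$ and rational over $h$.*

*(a) The function $g$ extends analytically to a neighborhood of $[0,T]$.*

*(b) Suppose also that $g$ is concave and not affine. For each $t_0\in[0,T]$ there are $r>0$ and $c\ge2$ with the following property. Let $n\ge2$, $v\in(0,1]^n$ and $t\in(0,T)$, and let*
$$
0<|t-t_0|\le2r,\qquad 0<\omega\le|t-t_0|\,n^{-c}.
$$
*Then $[t,t+n\omega]\subset(0,T)$, and for $f(x)=g(t+\omega\,v\cdot x)$ the set $E(f)$ has a linear formulation of size at most $n^c$.*

Lemmas 2 and 3 join these local formulations.

**Theorem 3.** *Let $h$ have an addition law. Let $g$ be continuous and concave on $[0,T]$ and rational over $h$. Then there is $c$ such that $E(g,u)$ has a linear formulation of size at most $n^c$ for every $n\ge2$ and every admissible $u$.*

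## 6. Applications

### 6.1. Recognizing addition laws

**Proposition 4.** *Let $h:(0,T)\to\mathbb R$ be analytic.*

*(a) If $h$ is a rational function, with complex coefficients, of $t$, exponentials of polynomials in $t$, and elliptic functions of $t$, then $h$ has an addition law.*

*(b) If $h$ has an addition law, then it extends to a meromorphic function on $\mathbb C$. In particular, an algebraic function has an addition law if and only if it is rational.*

For example, $\tanh t$, $-e^{t^2}$, and $\sin t$ with $T\le\pi$ fall under Theorem 2(i). The functions $\log(1+t)$, $-t\log t$ and $\sqrt{1+t}$ fall under Theorem 2(ii).

### 6.2. Standard choice models

Proposition 4 and a check of the second derivative of $t/F(t)$ classify the following models. In the second row, $T\le1$ and $0\le\alpha\le1$.

| Model | $F(t)$ | Case of Theorem 1 |
|---|---|---|
| MNL | $t/(1+t)$ | (i) |
| MNL mixed with independent demand, common weights | $\alpha t/(1+t)+(1-\alpha)t$ | (i) |
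| Logit utilities, fixed reservation utility | $1-e^{-t}$ | (ii) |
| One nest, integer $\gamma\ge2$ | $t^\gamma/(1+t^\gamma)$ | (ii) |
| One nest, noninteger $\gamma>0$ | $t^\gamma/(1+t^\gamma)$ | (iii) |
| Probit incidence | normal distribution function at $\log t$ | (iii) |

In the third row, $t/F(t)=1+t/2+t^2/12+\cdots$ is not concave. The functions in the last two rows are not meromorphic at zero.

The classification also covers MNL consumers who differ only in their no-purchase weight.

**Corollary 1.** *Let $F(t)=\int t/(t+\lambda)\,d\nu(\lambda)$, where $\nu$ is a probability measure with compact support in $(0,\infty)$. Then $F$ is in case (i) if $\nu$ has finite support, and in case (iii) otherwise.*

### 6.3. Quick-commerce assortment planning

In the problem of Chen et al. (2024), offline consumers see the store assortment $x$, and each online segment sees a subset of it. The goal is to maximize total expected revenue. Their reduction to $n$ integer variables extends as follows.

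**Corollary 2.** *Fix a finite list of incidence functions with addition laws. Suppose that every segment uses a function from the list with admissible weights, and that the online functions are in case (i). Allow linear constraints on $x$ and precedence constraints on each online assortment. Then the problem has an exact mixed-integer linear formulation of polynomial size whose only integer variables are $x$.*

## 7. Conclusion

For Luce models with strictly increasing analytic incidence and bounded total weight, an addition law is necessary and sufficient for compact exact mixed-integer linear formulations. Compact linear formulations exist exactly when $t/F(t)$ is also concave.

Three questions remain. First, the specific behavioral models named by Chen et al. (2024) depend on more than the total weight offered, and they lie outside our class. The perception-adjusted Luce model, whose assortment problem is studied by Berbeglia et al. (2026), would require a version of Theorem 3 in several variables. Second, Proposition 4 does not list all functions with addition laws. Third, the best exponent for a given function is unknown, even though Example 1 shows that quadratic size is sometimes enough.

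---

## E-Companion: Proofs

### EC.1. Proof of Lemma 1

Let $\xi$ be the linear function. Map each solution of the formulation's equations to the vector consisting of $\xi$, the slacks of the inequalities, and the integer variables. The image is an affine subspace of $\mathbb R^{s+1}$. Describe it by $s+1$ linear equations, and let $\theta$ list their $(s+1)(s+2)$ coefficients.

An extreme point $p$ of the convex hull belongs to the set, so it has a feasible lift. Consider the affine space on which the equations hold, the inequalities tight at this lift stay tight, and the integer variables keep their values. All its points near the lift are feasible. Since $p$ is extreme, the whole space projects to $p$.

Substitute these zero slacks and integer values into the $s+1$ equations. The resulting system is consistent, and its first coordinate equals $\xi(p)$ in every solution. Cramer's rule gives
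$$
\xi_i=P_i(\theta)/Q_i(\theta),\qquad Q_i(\theta)\ne0,
$$
where $P_i$ and $Q_i$ are integer polynomials. Each has degree at most one in each entry of $\theta$, because a determinant is linear in each row.

Multiplying $\prod_{i\in I}\xi_i$ by $\prod_iQ_i(\theta)$ gives $\prod_{i\in I}P_i(\theta)\prod_{i\notin I}Q_i(\theta)$. This is an integer combination of the $(M+1)^{(s+1)(s+2)}$ monomials in $\theta$ whose individual degrees are at most $M$. ∎

### EC.2. Proof of Lemma 2

Let $(x,\zeta)\in E(f_k)$ with $q\cdot x=k$, and let $X$ be the random set in (1). Then $\zeta\ge\mathbb Ef_k(X)$. By concavity,
$$
g(u\cdot X)\le f_k(X)+\omega\,g'(k\omega+\omega\,v\cdot X)\,(q\cdot X-k).
$$
The factor $g'(\cdot)$ is nondecreasing in $U$. The factor $q\cdot X-k$ is nonincreasing in $U$ and has mean zero. By Chebyshev's association inequality, their product has nonpositive mean. Hence $\mathbb Eg(u\cdot X)\le\zeta$, and $(x,\zeta)\in E(g,u)$. ∎

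### EC.3. Proof of Lemma 3

Write $u\cdot x-t_0=w\cdot y$ with $y=(x,1)\in\{0,1\}^{n+1}$, and let $D=(n+1)\,(n+1)!$. Suppose that a binary vector $y$ lies in the span of linearly independent binary vectors $y^1,\dots,y^k$. By Cramer's rule, its coefficients are at most $(n+1)!$ in absolute value. Thus $|w\cdot y|\le D\max_i|w\cdot y^i|$.

Consequently, a sequence of nonzero values, each more than $D$ times the previous one, comes from linearly independent vectors. Its length is at most $n+1$. The number of dyadic intervals met is therefore $O(n\log D)=O(n^2\log n)$. ∎

### EC.4. Proof of Lemma 4

For sums, add the two identities (3). For products, use
$$
f_1f_2(y)-f_1f_2(x)=\bigl(f_1(y)-f_1(x)\bigr)f_2(x)+f_1(y)\bigl(f_2(y)-f_2(x)\bigr).
$$
Let $B_i$ be the sum of the norms $\|\beta_r\|$ for $f_i$. After rescaling so that $|\alpha_r|\le1$, the total for the product is at most
$$
\|f_1\|\|f_2\|+B_1\|f_2\|+\|f_1\|B_2\le H_1H_2 .
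$$
For $\psi=1/(1+f_1)$, the geometric series gives $\|\psi\|\le2$. Moreover,
$$
\psi(y)-\psi(x)=-\psi(x)\psi(y)\bigl(f_1(y)-f_1(x)\bigr),
$$
so the total is at most $2+4B_1\le4$. ∎

### EC.5. Proof of Proposition 1

By (2), the quadratic term contributes $\sum_{i\prec j}2v_iv_j(1-x_i)x_j$ to $f-L_\pi f$. The affine term contributes nothing.

Fix $x$, apply $L_\pi$ in the variable $y$ to the identity (3) for $e$, and evaluate at $y=x$. The left side becomes $L_\pi e(x)-e(x)$. In the $r$th term, use (2) with $\varphi(y)=y_{j_r}-x_{j_r}$ and $\psi=\beta_r$. Here $L_\pi\varphi(x)=0$ and $\Delta_i\varphi=\mathbf 1[i=j_r]$. We obtain
$$
f(x)-L_\pi f(x)=\sum_{i\prec j}v_iv_j(1-x_i)x_j\Bigl(2-\sum_r\kappa_{rij}\,\alpha_r(x)\Bigr),
$$
where
$$
\kappa_{rij}=\mathbf 1[i=j_r]\,\frac{\Delta_j\beta_r}{v_j}+\mathbf 1[j=j_r]\,\frac{\Delta_i\beta_r}{v_i}.
$$
These numbers do not depend on $x$, and $\sum_r|\kappa_{rij}|\le\sum_r\|\beta_r\|\le1$. The bracket equals
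$$
\Bigl(2-\sum_r|\kappa_{rij}|\Bigr)+\sum_r|\kappa_{rij}|\bigl(1-\operatorname{sign}(\kappa_{rij})\,\alpha_r(x)\bigr).
$$
Hence $f-L_\pi f$ is a nonnegative combination of the functions $(1-x_i)x_j$ and $(1-x_i)x_j(1\pm\alpha_r(x))$. They are nonnegative and independent of $\pi$, so (Y) applies. ∎

### EC.6. Proof of Proposition 2

We first prove a lemma about quotients. For $\varphi$ analytic near $0\in\mathbb R^m$, let $[\varphi]$ be its Taylor polynomial of degree less than $d$. Given linear functions $z=(z_1,\dots,z_m)$ on the cube, the *remainder* of $\varphi$ is the function $x\mapsto(\varphi-[\varphi])(z(x))$.

**Lemma EC.1.** *For all $d,m,k$ and $C_0$ there is $C\ge1$ with the following property. Assume that:*

- *$z_1,\dots,z_m$ are $\rho$-small, with $0<\rho\le1$;*
- *$\varphi,\varphi_1,\dots,\varphi_k$ are analytic near $[-\rho,\rho]^m$, and $\varphi B=A$, where $A$ and $B$ are polynomials in $z,\varphi_1,\dots,\varphi_k$;*
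- *$C_0$ bounds the degrees and coefficients of these two polynomials, and the coefficients of $[\varphi]$ and of each $[\varphi_i]$;*
- *each $\varphi_i$ has a remainder of type $(R,H)$, where $R\ge n$ and $\rho^d\le H\le1$.*

*View $B$ as a function of $z$, and write $[B]=\sum_\kappa B_\kappa z^\kappa$. If*
$$
CH+\sum_{\kappa\ne0}|B_\kappa|(3\rho)^{|\kappa|}\le|B_0|/2,\tag{6}
$$
*then the remainder of $\varphi$ has type $(CR,\,CH/|B_0|)$.*

*Proof.* Let $C'$ denote constants that depend only on $d,m,k,C_0$. We claim that any polynomial $\psi$ in $z,\varphi_1,\dots,\varphi_k$, with degree and coefficients bounded by such a constant, has a remainder of type $(C'R,C'H)$.

Substitute $\varphi_i=[\varphi_i]+e_i$ and expand. By Lemma 4, each term containing some $e_i$ has type $(C'R,C'H)$. The other terms form a polynomial in $z$ whose Taylor polynomial is $[\psi]$. Subtracting $[\psi]$ leaves boundedly many monomials of bounded degree at least $d$. Each has type $(C'n,C'\rho^d)$, which proves the claim.

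Apply the claim to $B$. If $C$ is large enough, (6) shows that $B/B_0-1$ has type $(C'R,1/2)$. Thus $B_0/B$ has type $(C'R,4)$.

Next apply it to $\psi=A-[\varphi]B=(\varphi-[\varphi])B$. Here $[\psi]=0$, so $\psi$ itself has type $(C'R,C'H)$. The lemma follows from $\varphi-[\varphi]=\psi\cdot(B_0/B)/B_0$. ∎

*Proof of Proposition 2.* Let $t\in\mathcal K$. Since all $\lambda_i$ are positive, the steps $\delta$ that put every $t+\lambda_i\delta$ in the interior of $\mathcal K$ form a nonempty open set. Since $t\notin Z$, one of them has $b(t,\delta)\ne0$. The same step works near $t$. By compactness there is $\beta>0$ such that every $t\in\mathcal K$ has a step $\delta$ with
$$
t+\lambda_i\delta\in\mathcal K\ \text{ for all }i,\qquad |b(t,\delta)|\ge\beta .\tag{7}
$$

Let $\gamma=1-1/(2m)$. For a large constant $M$, independent of $n$, $v$ and $t$, we prove the following by induction on $k$.

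> If $\ell$ is $\rho$-small, involves at most $m\gamma^{-k}$ variables, and $\rho\le M^{-(k+1)}$, then the remainder of $h(t+\ell)$ has type $(M^{k+1}n,\,M^{k+1}\rho^d)$ for all $t\in\mathcal K$.

*Base case.* Suppose that $\ell=\sum_jc_jv_jx_j$ involves at most $m$ variables. The remainder is $e(x)=\varepsilon(\ell(x))$, where $|\varepsilon^{(i)}|=O(\rho^{d-i})$ on $[-\rho,\rho]$ for $i=0,1,2$, uniformly in $t$. Hence
$$
|e|=O(\rho^d),\qquad|\partial_je|=O(v_j\rho^d),\qquad|\partial_i\partial_je|=O(v_iv_j\rho^d).
$$
Telescoping gives $e(y)-e(x)=\sum_j(y_j-x_j)\,\partial_je(y_{<j},x_{>j})$. Split each term according to the at most $2^m$ values of $x$ on the variables involved, taking the indicators of these values as the functions $\alpha_r$. This gives type $(m2^m,O(\rho^d))$.

*Induction step.* Suppose that the statement holds for $k$. Let $\ell$ involve $n'\le m\gamma^{-(k+1)}$ variables, and let $\rho\le M^{-(k+2)}$. By the base case we may assume $n'>m$. Split the variables into $m$ blocks, each of size at least $\lfloor n'/m\rfloor\ge n'/(2m)$. Write $\ell=z_1+\dots+z_m$ accordingly.

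Choose $\delta$ as in (7). Let $\varphi=h(t+\sum_lz_l)$, and let $\varphi_i$ be the value of $h$ at (5). For large $M$ all arguments stay in $(0,T)$. Then (4) reads $\varphi B=A$ for fixed polynomials $A,B$ in the $\varphi_i$, with $|B_0|\ge\beta$.

The linear part of (5) is $\lambda_m\rho$-small and involves at most $\gamma n'$ variables. If $M\ge\lambda_m$, the induction hypothesis shows that each $\varphi_i$ has a remainder of type $(M^{k+1}n,H)$, where
$$
H=M^{k+1}\lambda_m^d\,\rho^d\le\lambda_m^d/M .
$$
The Taylor coefficients of order less than $d$ are bounded uniformly over $\mathcal K$. Thus the constant $C$ of Lemma EC.1 is independent of $k$ and $M$, and both $H\le1$ and (6) hold for large $M$. The lemma gives type $(CM^{k+1}n,\,CH/\beta)$. This completes the step if $M\ge C$ and $M\ge C\lambda_m^d/\beta$.

Some $k=O(\log n)$ has $m\gamma^{-k}\ge n$, and then $M^{k+1}n\le n^c$ for a constant $c$. ∎

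### EC.7. Proof of Proposition 3

If $h$ is constant, replace it with $h(t)=t$. We may thus use the notation of Section 5.2.

(a) Fix $t_0\in[0,T]$. By (G), there is $\delta$ such that all the points $t_0+\lambda_i\delta$ lie in $(0,T)\setminus Z$ and $b(\cdot,\delta)\not\equiv0$ near $t_0$. Substitute $h=a/b$ into the expression of $g$ over $h$, and clear denominators. For $t\in(0,T)$ near $t_0$ we obtain
$$
g(t)B(t)=A(t),\qquad B\not\equiv0,
$$
where $A$ and $B$ are fixed polynomials in $t$ and the values $h(t+\lambda_i\delta)$. Both are analytic at $t_0$. Since $g$ is bounded, $A/B$ has no pole at $t_0$, so it extends $g$ analytically.

(b) Since $g$ is not affine, $g''\not\equiv0$. Choose $r>0$ with $3r<\min(1,T)$ so that $J=[t_0-3r,t_0+3r]$ has the following properties:

- $g$ is analytic near $J$, and $J+\lambda_i\delta\subset(0,T)\setminus Z$ for every $i$;
- $B$ and $g''$ have no zero in $J\setminus\{t_0\}$;
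- $J\subset(0,T)$ if $t_0\in(0,T)$.

Put $\eta=|t-t_0|$ and $\rho=n\omega$. Then $\rho\le\eta n^{1-c}\le\eta/2$. Hence $[t-\rho,t+\rho]$ lies in $J$ and on one side of $t_0$, and so it lies in $(0,T)$.

Let $\mu$ and $\nu$ be the orders of vanishing of $B$ and $g''$ at $t_0$, and set $d=\mu+\nu+3$. In what follows, implied constants are independent of $n,v,t,\omega$ and $c$. For $i<d$,
$$
\begin{aligned}
\eta^\mu&=O(|B(t)|),&\quad |B^{(i)}(t)|&=O(\eta^{-i}|B(t)|),\\
\eta^\nu&=O(|g''(t)|),& |g^{(2+i)}(t)|&=O(\eta^{-i}|g''(t)|).
\end{aligned}\tag{8}
$$

The function $z=\omega\,v\cdot x$ is $\rho$-small. Apply Proposition 2 to the intervals $J+\lambda_i\delta$, and let $c_1\ge1$ be the largest resulting constant. For large $c$, each function $h(t+\lambda_i\delta+z)$ has a remainder of type $(n^{c_1},H)$ with $H=n^{c_1}\rho^d\le1$.

We apply Lemma EC.1 to $\varphi(z)=g(t+z)$. By (8) and $\rho\le\eta\le1$, the left side of (6) is
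$$
O\bigl(n^{c_1}\rho\,\eta^\mu+|B(t)|\rho/\eta\bigr)=O\bigl(n^{c_1+1-c}\,|B(t)|\bigr).
$$
So (6) holds for large $c$. The remainder of $\varphi$ therefore has $O(n^{c_1})$ terms, and the second entry of its type is
$$
O(H/|B(t)|)=O(n^{c_1}\rho^3\eta^\nu)=O\bigl(n^{c_1}\rho^3|g''(t)|\bigr).
$$
By (8) and Lemma 4, the Taylor terms of $\varphi$ of degrees $3,\dots,d-1$ together have type $\bigl(O(n),\,O(|g''(t)|\rho^3/\eta)\bigr)$.

Concavity gives $g''(t)<0$. Dividing $f$ by $|g''(t)|\omega^2/2$, we obtain a function of the form
$$
\text{affine}-(v\cdot x)^2+e(x),
$$
where $e$ has type $\bigl(O(n^{c_1}),\,O(n^{c_1+3}\omega/\eta)\bigr)$. For large $c$ the second entry is at most one. Proposition 1 now gives a formulation of size $O(n^{c_1+2})$, which is at most $n^c$ for large $c$. ∎

### EC.8. Proof of Theorem 3

The claim is trivial for affine $g$. Otherwise, cover $[0,T]$ by finitely many of the intervals $(t_0-r,t_0+r)$ from Proposition 3, and let $c$ be the largest of their constants. These choices do not depend on $n$ or $u$.

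For each $\bar x\in\{0,1\}^n$ we define a polyhedron, called a piece, that lies in $E(g,u)$ and contains $(\bar x,g(u\cdot\bar x))$. Choose a center $t_0$ with $|u\cdot\bar x-t_0|<r$.

If $u\cdot\bar x=t_0$, use the piece
$$
\{(x,\zeta):x\in[0,1]^n,\ u\cdot x=t_0,\ \zeta\ge g(t_0)\}.
$$
It lies in $E(g,u)$ by (1) and Jensen's inequality.

Otherwise, let $2^{-i}\le|u\cdot\bar x-t_0|<2^{-i+1}$. Set $\omega=2^{-i-1}n^{-c}$, write $u=\omega(q+v)$ as in Section 4, and put $k=q\cdot\bar x$. Then $0\le u\cdot\bar x-k\omega\le n\omega\le2^{-i-1}$. Thus $k\omega$ lies on the same side of $t_0$ as $u\cdot\bar x$, and
$$
2^{-i-1}\le|k\omega-t_0|\le\min(2r,\,2^{-i+2}).
$$
By the choice of $r$, we have $k\omega\in(0,T)$. Proposition 3 therefore applies with $t=k\omega$. Use the piece $\{(x,\zeta)\in E(f_k):q\cdot x=k\}$. It has a linear formulation of size at most $n^c$, and it lies in $E(g,u)$ by Lemma 2.

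A piece of the second kind is determined by $(t_0,i,k)$. For each center there are $O(n^2\log n)$ values of $i$, by Lemma 3. For each $i$ there are at most $16n^c+1$ values of $k$. All pieces have recession cone $\{0\}\times\mathbb R_+$, and the convex hull of their union is $E(g,u)$. Balas's theorem gives a linear formulation of polynomial size. ∎

### EC.9. Proof of Theorem 2

Part (i) is Theorem 3 with $h=g$.

For (ii), consider the $M=2^{n-1}$ sets $S$ that contain product 1. Let $\Phi$ be a nonzero multilinear polynomial with rational coefficients, with one variable for each such set. The function
$$
u\mapsto\Phi\bigl((g(u(S)))_{S\ni1}\bigr)
$$
is analytic on the convex open set $\{u>0:u(N)<T\}$. At $u=(t,\delta,2\delta,\dots,2^{n-2}\delta)$, the sums $u(S)$ are $t,t+\delta,\dots,t+(M-1)\delta$. Since $g$ has no addition law, the function is not identically zero. Its zero set therefore has measure zero.

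There are countably many such $\Phi$. So for almost every $u$, the $2^M$ products of the numbers $g(u(S))$ are linearly independent over $\mathbb Q$. These numbers are the values of $\zeta$ at extreme points of $E(g,u)$. Lemma 1 gives $2^M\le(M+1)^{(s+1)(s+2)}$. Since $M+1\le2^n$, we conclude that $(s+2)^2\ge2^{n-1}/n$. ∎

### EC.10. Proof of Theorem 1

Let $g(t)=t/F(t)$, so that $p_j(S)=u_j/g(u(S))$ for $j\in S$.

**Part (i).** The function $g$ is positive and concave, so it extends continuously to zero with $g(0)\ge0$. It is rational over $F$. By Theorem 3, $E(g,u)$ has a linear formulation of polynomial size.

Multiply its right-hand sides by a new variable $\lambda\ge0$. The result describes the cone generated by $(0,1)$ and the points $(\mathbf 1_S,g(u(S)))$. The slice of this cone at $\zeta=1$ is
$$
W=\Bigl\{\sum_S\mu_S\mathbf 1_S:\mu\ge0,\ \sum_S\mu_S\,g(u(S))\le1\Bigr\}
=\operatorname{conv}\Bigl(\{0\}\cup\Bigl\{\frac{\mathbf 1_S}{g(u(S))}:S\ne\emptyset\Bigr\}\Bigr).
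$$
The map $p_j=u_jw_j$ takes $W$ onto $P(F,u)$.

**Part (ii), upper bound.** This argument uses only the addition law. By Proposition 3(a), $F$ is analytic near $[0,T]$. Since $F(0)=0$, so is $\varphi(t)=F(t)/t$. For a large constant $M$, both functions $g_\pm(t)=\pm\varphi(t)-Mt^2$ are concave, and both are rational over $F$. Theorem 3 applies to them.

For binary $x$, the equation $y=(u\cdot x)^2$ can be imposed with $O(n^2)$ McCormick inequalities. The constraints
$$
(x,\ \xi-My)\in E(g_+,u),\qquad(x,\ -\xi-My)\in E(g_-,u)
$$
then force $\xi=\varphi(u\cdot x)$. Since $\xi$ is bounded, a further $O(n)$ McCormick inequalities impose $p_j=u_jx_j\xi$.

**Part (ii), lower bound.** Every linear formulation of the correlation polytope $\operatorname{conv}\{aa^\top:a\in\{0,1\}^k\}$ has size at least $1.5^k$ (Kaibel and Weltge 2015). Let $k=\lfloor\sqrt{n/2}\rfloor$.

Introduce binary variables $a_1,\dots,a_k$, and four more for each pair $i<j$, subject to
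$$
y^{00}_{ij}+y^{01}_{ij}+y^{10}_{ij}+y^{11}_{ij}=1,\qquad
a_i+y^{00}_{ij}+y^{01}_{ij}=1,\qquad
a_j+y^{00}_{ij}+y^{10}_{ij}=1 .
$$
Each $a$ extends to a unique solution, and that solution has $y^{11}_{ij}=a_ia_j$. Multiply the equations by distinct powers of 5 and add them. This gives an equivalent single equation $w\cdot x=w_0$ with positive coefficients, in $2k^2-k\le n-1$ binary variables. The convex hull $Q$ of its solutions projects onto the correlation polytope.

Choose $\tau\in(0,T)$ with $g''(\tau)>0$ and $F'(\tau)>0$. Let $\alpha+\beta t$ be the tangent to $g$ at $\tau$. Then $\alpha=\tau^2F'(\tau)/F(\tau)^2>0$. Choose $0<\varepsilon<\min(\tau,T-\tau)$ so that $g$ is strictly convex on $[\tau-\varepsilon,\tau+\varepsilon]$.

Rescale the equation so that its coefficients sum to $\varepsilon$, and use them as product weights. Add a product $*$ of weight $u_*=\tau-w_0$. The linear function
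$$
\Lambda(p)=\alpha\,p_*/u_*+\beta\sum_jp_j
$$
takes the following values at $p(S)$, where $t=u(S)$.

- If $*\in S$, then $|t-\tau|\le\varepsilon$ and $\Lambda=(\alpha+\beta t)/g(t)\le1$. Equality holds exactly when $t=\tau$.
- If $*\notin S$, then $t<\tau$ and $\Lambda=\beta F(t)\le\max(0,\beta F(\tau))<1$, because $\beta F(\tau)=1-\alpha/g(\tau)$.

The face $\Lambda=1$ is therefore affinely isomorphic to $Q$. To reach exactly $n$ products, add products of small weight and pass to the face where their probabilities vanish. Taking faces and linear images does not increase the size of a linear formulation, which proves the bound.

**Part (iii).** Every $p(S)$ is an extreme point of $P(F,u)$. Indeed, a convex combination equal to $p(S)$ can use only subsets of $S$, and a proper subset has a strictly smaller total purchase probability. The linear function $\sum_jp_j$ takes the value $F(u(S))$ at $p(S)$. The proof of Theorem 2(ii) now applies with $F$ in place of $g$. ∎

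### EC.11. Proof of Proposition 4

(a) We claim that, for $0\le k<M$, the value $h(t+k\delta)$ is a ratio of polynomials of degree $M^{O(1)}$ in a fixed finite list of functions of $(t,\delta)$. This is clear for $t+k\delta$. For a polynomial $q$, write $q(t+k\delta)=\sum_ik^iq_i(t,\delta)$, so that $e^{q(t+k\delta)}=\prod_i(e^{q_i})^{k^i}$. For an elliptic function, the addition and multiplication formulas give degree $O(k^2+1)$ in $\wp(t),\wp'(t),\wp(\delta),\wp'(\delta)$.

After clearing denominators, the $2^M$ multilinear monomials in these $M$ values lie in a complex vector space of dimension $M^{O(1)}$. For large $M$ they are linearly dependent. Since $h$ is real, the real or the imaginary part of the relation is an addition law.

(b) We may assume that $h$ is nonconstant. Fix $\tau\in(0,T)$. Since $b\not\equiv0$, there is $\varepsilon\in(0,1/\lambda_m)$ such that $b(\tau+s,-\varepsilon s)$ is not identically zero in $s$. Then (4) expresses $h(\tau+s)$ as a rational function of the values $h(\tau+(1-\lambda_i\varepsilon)s)$.

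If $h(\tau+s)$ is meromorphic for $|s|<R$, this formula extends it to $|s|<R/(1-\varepsilon)$. Iterating covers $\mathbb C$. This is the classical continuation argument for Poincaré's functional equations. Finally, an algebraic function that is meromorphic on $\mathbb C$ is rational. ∎

### EC.12. Proof of Corollary 1

Let $I_k(t)=\int(t+\lambda)^{-k}\,d\nu(\lambda)$. Then $t/F(t)=1/I_1(t)$. Its second derivative is $2(I_2^2-I_1I_3)/I_1^3$, which is nonpositive by the Cauchy–Schwarz inequality. If $\nu$ has finite support, then $F$ is rational and case (i) applies.

Conversely, suppose that $F$ has an addition law. By Proposition 4(b), $I_1$ extends meromorphically to $\mathbb C$. The extension is real on the real axis away from its poles, and it has finitely many poles in any compact set. The Stieltjes inversion formula then shows that $\nu$ has finite support. ∎

### EC.13. Proof of Corollary 2

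Use the upper-bound construction of Theorem 1(ii) for the offline segment. For each online segment, use the formulation of $W$ from part (i), and add $w_j\ge w_k$ for each precedence constraint that makes product $k$ require product $j$.

These inequalities give exactly the convex hull over the feasible online assortments. To see this, let $w\ne0$ satisfy them, and write $(w,1)=\lambda(x',\zeta)$ with $\lambda>0$ and $(x',\zeta)\in E(g,u)$. The random set $X$ associated with $x'$ in (1) satisfies the precedence constraints. Moreover, $w=\lambda\,\mathbb EX$ and $\lambda\,\mathbb Eg(u\cdot X)\le1$. Hence $w$ is a convex combination of zero and of points $\mathbf 1_S/g(u(S))$ with $S$ feasible.

Finally, impose $p_j\le x_j$ on each online segment. For binary $x$, this selects the face spanned by the assortments contained in $x$, as in Theorem 1 of Chen et al. (2024). Expected revenue is linear in the choice probabilities, so the formulation is exact. ∎
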